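\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Temporal Resolution in Continuous Policy Optimization:\\ A Minimax Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that controls a continuous-time system on a finite data budget must decide when to record the state. Several estimators are known to face a trade-off between approximation and statistical error in this choice. Such results leave open whether a better algorithm, or a better sampling scheme, avoids the trade-off. We show that in policy optimization none does. Consider a nonlinear, possibly degenerate controlled diffusion with unknown coefficients of smoothness $s\ge1$, at least two state coordinates, and state-action dimension $d$. With $B$ recorded states, the minimax excess cost is $B^{-s/(2s+d+2)}$ up to logarithms. Compared with the discrete-time rate, time counts as two additional dimensions. The rate is attained online, without a simulator, at step-size $B^{-2/(2s+d+2)}$. The lower bound holds for every algorithm, even one that acts in continuous time and selects its records after seeing the whole episode. We also determine the dependence on the noise level over a range that includes a second regime, in which time counts as one dimension.
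\end{abstract}

\section{Introduction}

A physical system produces a continuous path, of which a learning agent keeps finitely many points. Points that lie close together describe the local dynamics accurately, but their differences consist mostly of noise. Points that lie far apart have a better signal-to-noise ratio, but they blur everything that happened in between.

\citet{zhang2023} quantified this tension for Monte-Carlo evaluation of a fixed policy in linear quadratic systems. For a step-size $h$ and a budget of $B$ observations, they found a mean-squared error of order $h^2+1/(hB)$. They left open the cases of policy optimization, nonlinear dynamics, other estimators and adaptive sampling. These cases decide whether the trade-off belongs to the problem or to the method. For the value of a fixed policy it belongs to the method: the running cost at one uniformly random time gives an unbiased estimate, so the mean-squared error is $O(1/B)$.

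In this work, we treat the four cases together and find that, for policy optimization, the trade-off belongs to the problem. The intuition is as follows. An $\eps$-optimal policy requires knowing the drift to accuracy $\eps$ on each of $\ell^{-d}$ cells of side $\ell=\eps^{1/s}$. At noise level $\sigma$, this takes an observation time of $\sigma^2/\eps^2$ per cell. The state, however, may leave a cell after a time
\begin{equation}\label{eq:cross}
h_\ell=\min\{\ell,\ \ell^2/\sigma^2\},
\end{equation}
carried either by the drift or by the noise. We prove that one record can be worth one such crossing and, up to logarithms, no more. The required budget is therefore $\ell^{-d}\sigma^2/(\eps^2h_\ell)$.

Our contributions are the two halves of this statement. First, we give an online algorithm that attains this budget for every $s\ge1$. The drift and the diffusion matrix are both unknown and both controlled. We assume neither ellipticity, nor smoothness of the value function, nor coverage of the state space. Second, we prove a matching lower bound for all learners, which covers uniform, randomized and event-triggered sampling alike. To our knowledge, this is the first minimax characterization of the data needed to learn to control a nonlinear diffusion.

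\subsection{Related Work}

Much of the theory of learning from discretely observed diffusions concerns particular algorithms. \citet{basei2022} bound the regret of least squares in linear quadratic systems as a function of the sampling frequency. \citet{bk2023} and \citet{bkpy2026} study Q-learning on discretized diffusions. \citet{zhu2024} finds a bias-variance trade-off in the step-size for a PDE-based method of policy evaluation. \citet{mou2025,mou2026} uses ellipticity to obtain guarantees with value function approximation. For known dynamics, \citet{jm2026} give upper and lower bounds for specific sampling rules in the Bellman recursion. Our lower bound differs in that it ranges over all algorithms and sampling schemes.

Closest to our setting is work in which the learner deploys continuous-time policies and chooses its measurement times. \citet{treven2023} and \citet{zhao2025a} bound the number of measurements when each one supplies a noisy reading of the drift. We observe states only, and the price of turning states into drift readings is what changes the exponent. \citet{zhao2025b} use observed states at randomized times, and give upper bounds in terms of the complexity of the class of transition densities.

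For discrete-time processes with smooth transitions and a simulator, the optimal sample complexity is $\eps^{-2-d/s}$ up to logarithms \citep{maran2024}. At a fixed noise level, our result replaces this by $\eps^{-2-(d+2)/s}$. That discrete sampling can change nonparametric rates is known from the estimation of scalar diffusions at a fixed lag \citep{ghr2004}, where there is no control and no choice of design.

Several of our tools have precedents. Higher-order differences for the drift go back to \citet{stanton1997}. Feedback through an inf-convolution comes from \citet{clss1997}. Exploring by maximizing uncertainty follows reward-free learning \citep{jin2020}, and sorting samples by accuracy level follows \citet{he2021}. The lower bound adapts arguments from estimation under communication constraints \citep{act2020,bho2020}. An exact state has infinitely many bits, so it needs a further argument, which we base on Brownian bridges.

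\section{Policy Optimization in Continuous Nonlinear Systems}\label{sec:setting}

The state $X(t)\in\R^n$ is driven by an action $U(t)\in\cU=[0,1]^p$ and an $n$-dimensional Wiener process $W$:
\begin{equation}\label{eq:sde}
\dd X(t)=b(X(t),U(t))\dd t+G(X(t),U(t))\dd W(t).
\end{equation}
We assume $n\ge2$ and $p\ge1$, and set $d=n+p$. The initial state has an unknown law on $[0,1]^n$. The cost of a policy $\pi$ is
\[
J(\pi)=\E\Big[\int_0^Tr(X(t),U(t))\dd t+g(X(T))\Big],
\]
and $V$ is its infimum over all progressively measurable controls. Fix a constant $K\ge n$. The costs are known. The function $r$ is continuous with $|r|\le K$, and $r(\cdot,u)$ and $g$ are $K$-Lipschitz.

The model $m=(b,G)$ is unknown. For a smoothness $s\ge1$ and a noise level $\sigma\in(0,1]$, it belongs to
\[
\cM=\big\{(b,G):\ \|b\|_{C^s}\le K,\ \|G\|_{C^s}\le K\sigma\big\}.
\]
With $q=\lceil s\rceil$, the $C^s$ norm on $\R^n\times\cU$ bounds the derivatives of order at most $q-1$, and the H\"older constant of exponent $s-q+1$ of those of order $q-1$. Thus $s=1$ is the usual Lipschitz setting. The matrix $a=GG^\top$ may be singular.

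\paragraph{Learning on a Data Budget}
Training consists of episodes on $[0,T+1]$. The extra unit of time allows a measurement that begins near $T$ to be completed. Fix $\kappa\ge1$. Before each episode, the learner uses its past records and its own randomness to choose:
\begin{enumerate}
\item a \emph{controller}, that is, a nonanticipating map from state paths to actions for which \eqref{eq:sde} is well posed in law;
\item a set of at most $B^\kappa$ \emph{candidate times};
\item a \emph{recording rule}, that is, a measurable map from the entire path to a nonempty list of records.
\end{enumerate}
A \emph{record} consists of a candidate time $t$, the exact state $X(t)$, and an optional message of $\lfloor\kappa\log_2B\rfloor$ bits. Only the records outlive the episode. After at most $B$ records in total, the learner returns a controller $\hat\pi$.

As in \citet{zhang2023}, the feedback loop runs free of charge and the budget counts stored data. The message can hold, for example, an action or an accumulated cost at finite precision. Some limit on the precision of times and messages is necessary, since one real number could otherwise encode the whole path.

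Our object of study is the minimax excess cost
\[
\cR(B)=\sup_{r,g}\ \inf_{\text{learners}}\ \sup_{m\in\cM,\ \text{initial laws}}\ \big(\E[J(\hat\pi)]-V\big).
\]
Throughout, $L=\log B$. Positive constants $c,C$ depend only on $(n,p,s,K,T,\kappa)$, and $B$ is assumed to exceed such a constant.

\section{Characterizing the Excess Cost}

We first bound the excess cost of one algorithm as a function of its step-size. We then show that no learner improves on the minimum of this bound.

\subsection{The Trade-off at a Given Step-Size}

The algorithm keeps the set of models that agree with its data. In each episode it follows a policy that seeks out the state-action pairs on which these models disagree. At a random time $t$ it makes a \emph{probe}: it freezes the action and records $X(t),X(t+h),\dots,X(t+qh)$. If the diffusion matrix is still uncertain at this point, it also records a \emph{burst} of closely spaced states. It uses no messages, and it needs the costs only after training.

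\begin{theorem}[Excess cost at step-size $h$]\label{thm:upper}
For every $\sigma\in(0,1]$ and $h\in(0,1/q]$, the algorithm uses at most $B$ records and satisfies, for every model in $\cM$ and every initial law,
\begin{align*}
\E[J(\hat\pi)]-V&\le CL^C\Big(E_1(h)+E_2(h,B)+B^{-\min\{1/2,\,s/d\}}\Big),\qquad\text{where}\\
E_1(h)&=\big(h+\sigma\sqrt h\big)^s,\qquad E_2(h,B)=\Big(\frac{\sigma^2}{hB}\Big)^{s/(2s+d)}.
\end{align*}
\end{theorem}

The term $E_1$ is an approximation error, set by the distance the state travels during a probe. The term $E_2$ is the statistical error for a total observation time of order $hB$. The last term matters only for very small noise. The algorithm is specified and analyzed in Appendix~\ref{app:upper}.

Degenerate noise creates two difficulties. First, the noise does not explore on the learner's behalf. We show that a policy planned in any plausible model explores within a constant factor of the best policy for the true system. Second, an error of size $\eps$ in $a$ can change the value by $\sqrt\eps$, so ordinary regression on $a$ is insufficient. We learn $a$ in the Bures--Wasserstein distance, and show that $O(L)$ bursts per cell suffice.

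To balance $E_1$ and $E_2$, let $\ell^*$ solve $\ell^{2s+d}h_\ell B=\sigma^2$, with $h_\ell$ as in \eqref{eq:cross}. Explicitly,
\begin{equation}\label{eq:hstar}
\ell^*=\max\Big\{\Big(\frac{\sigma^4}{B}\Big)^{\frac1{2s+d+2}},\ \Big(\frac{\sigma^2}{B}\Big)^{\frac1{2s+d+1}}\Big\},\qquad h^*=h_{\ell^*}.
\end{equation}
At $h^*$, both terms are of order $(\ell^*)^s$. Since $E_1$ increases and $E_2$ decreases in $h$, this is also the order of $\min_h(E_1+E_2)$.

\subsection{Arbitrary Sampling Schemes}

\begin{theorem}[Lower bound for all learners]\label{thm:lower}
Let $r=0$, $g(x)=-x_1$ and $G=\sigma I$, and let $X(0)$ be uniform on $[0,1]^n$. Only the drift is unknown.
\begin{enumerate}
\item[(a)] If $\sigma\ge B^{-s/(d+1)}$, every learner with budget $B$ has expected excess cost at least $c\,(\ell^*/L)^s$ on some such model in $\cM$.
\item[(b)] Every learner that uses at most $M\ge1$ episodes has expected excess cost at least $c\min\{\sigma,(\sigma^2/M)^{s/(2s+d)}\}$ on some such model, even if it stores entire paths.
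\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (b) follows from a standard argument. A uniform clock on $[0,T]$ allows at most $Bh/T$ episodes, so (b) shows that no estimator can repair a clock that is too fine. Part (a) is the main point. An episode may contain information about many cells, but a record transmits only about one crossing's worth of it, however the record is selected.

\begin{corollary}[Minimax excess cost and optimal step-size]\label{cor:main}
Suppose that $\max\{B^{-s/(d+1)},B^{-(d+1)/(4s)}\}\le\sigma\le1$. Then
\[
cL^{-s}(\ell^*)^s\ \le\ \cR(B)\ \le\ CL^C(\ell^*)^s,
\]
and the upper bound is attained at step-size $h^*$. Up to logarithms,
\begin{align*}
\cR(B)&\asymp(\sigma^4/B)^{\frac s{2s+d+2}},&h^*&=\sigma^{-2}(\sigma^4/B)^{\frac2{2s+d+2}}&&\text{if }\sigma^2\ge B^{-\frac1{2s+d}},\\
\cR(B)&\asymp(\sigma^2/B)^{\frac s{2s+d+1}},&h^*&=(\sigma^2/B)^{\frac1{2s+d+1}}&&\text{otherwise.}
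\end{align*}
\end{corollary}

\begin{proof}
The two conditions on $\sigma$ give $(\ell^*)^s\ge B^{-s/(d+1)}$ and $(\ell^*)^s\ge B^{-1/2}$, so the last term in Theorem~\ref{thm:upper} is absorbed. Apply that theorem at $h^*$, and Theorem~\ref{thm:lower}(a). The two expressions in \eqref{eq:hstar} agree when $\sigma^2=B^{-1/(2s+d)}$.
\end{proof}

For Lipschitz systems with $\sigma=1$, for instance, an $\eps$-optimal policy requires $\eps^{-(d+4)}$ records up to logarithms, and a step-size of order $\eps^2$ attains this. As $s\to\infty$ the exponent of the budget tends to $2$, so the price of temporal resolution fades for very smooth dynamics.

\section{From Rates to Sampling Schedules}

\subsection{Uniform Clocks}

Many systems sense, record and act on one clock, so that every reading is charged to the budget. Let $V_h$ be the optimal cost among controls that are constant on the intervals $[kh,(k+1)h)$. For Lipschitz systems, the same two terms appear in this more restrictive setting.

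\begin{proposition}[Uniform clock]\label{prop:clock}
Let $s=\sigma=1$ and $h=T/N\le1$, with $N$ an integer and $B\ge N+1$. There is a learner that runs episodes on $[0,T]$, observes the state and changes the action only at multiples of $h$, makes at most $B$ observations, and returns a policy on the same clock with
\[
\E[J(\hat\pi)]-V_h\le CL^C\big(\sqrt h+(hB)^{-1/(d+2)}\big).
\]
\end{proposition}

The benchmark here is $V_h$. The gap $V_h-V$ involves no learning and is at most $Ch^{1/4}$ \citep{jpr2019}. Taking $h$ of order $M^{-2}$ therefore shows that Theorem~\ref{thm:lower}(b) is also sharp up to logarithms when $s=\sigma=1$.

\subsection{Choosing the Step-Size from Data}

Equation~\eqref{eq:hstar} has a simple reading: space the records by the time the state needs to cross the smallest feature that the budget can resolve. The formula involves $s$ and $\sigma$, but these need not be known. Evaluating a policy at random times is cheap enough to compare several choices.

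\begin{corollary}[Unknown smoothness and noise]\label{cor:adapt}
Fix $\bar s\ge1$. A single learner attains the upper bound of Corollary~\ref{cor:main} for all $s\in[1,\bar s]$ and all $\sigma$ in the stated range, with constants that depend on $\bar s$.
\end{corollary}

Both results of this section are proved in Appendix~\ref{app:rest}.

\section{Conclusions}

We have determined, up to logarithms, how much recorded data is needed to learn to control a nonlinear diffusion. The answer is the minimum over the step-size of an approximation error plus a statistical error. Neither a different estimator nor an adaptive sampling scheme improves its exponent.

Several limitations remain. The results are statistical, and we have not addressed the computation needed to maintain the set of plausible models. The lower bound identifies the best achievable error; it does not say that every algorithm must fail at step-sizes above $h^*$. Our main algorithm uses a fast feedback loop and only one probe per episode. For general $s$, we have not shown that the optimal numbers of records and of episodes can be attained together. Scalar states, nearly deterministic systems and noisy observations also lie outside our characterization.

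\appendix

\section{Planning with an Uncertain Model}\label{app:plan}

We write $|\cdot|$ for Euclidean and Frobenius norms, and $z=(x,u)$. Let $\cW(a,a')$ be the $2$-Wasserstein distance between $N(0,a)$ and $N(0,a')$. We use three standard facts about this metric \citep[see][]{bjl2019}. For matrices of equal size, $\cW(AA^\top,A'A'^\top)\le|A-A'|$. For square matrices, the left side equals $\min_O|A-A'O|$ over orthogonal $O$. Finally, the Powers--St{\o}rmer inequality gives $\cW(a,a')\le C|a-a'|^{1/2}$.

For two models, and for a set $\cC\subset\cM$, define
\[
\Delta_{m,m'}(z)=|b(z)-b'(z)|+\cW(a(z),a'(z)),\qquad e_{\cC}(z)=\sup_{m,m'\in\cC}\Delta_{m,m'}(z).
\]
Both functions are bounded by $C$ and are $C$-Lipschitz. We call $e_\cC$ the \emph{width} of $\cC$.

Let $\delta=T/N\le1$. A \emph{$\delta$-policy} applies an action $\pi_k(X(k\delta))$ on $[k\delta,(k+1)\delta)$. For a running cost $f$ and a terminal cost $\phi$, its discrete cost in model $m$ is
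\[
I_m^\pi(f,\phi)=\E\Big[\delta\sum_{k<N}f(X(k\delta),U(k\delta))+\phi(X(T))\Big],\qquad I_m^*=\inf_\pi I_m^\pi.
\]
By dynamic programming, $V_\delta$ is attained by a $\delta$-policy. We use Theorem~2.1 of \citet{jpr2019}. It states that if the action set is compact, $b,G,r$ are bounded, continuous and Lipschitz in $x$, and $g$ is Lipschitz, then
\begin{equation}\label{eq:jpr}
0\le V_\delta-V\le C\delta^{1/4}.
\end{equation}

\begin{lemma}[Transfer between models]\label{lem:transfer}
Let $\hat m\in\cM$ and $\gamma>0$, and let $\hat f,\hat\phi$ be continuous and uniformly Lipschitz in $x$. There is a $\delta$-policy $\pi$, depending only on these data, with the following property. If $m\in\cM$, and $f,\phi$ are continuous functions of at most linear growth with
\[
f(x,u)\le\hat f(y,u)+|x-y|^2/\gamma,\qquad\phi(x)\le\hat\phi(y)+|x-y|^2/\gamma\qquad\text{for all }x,y,u,
\]
then
\[
I_m^\pi(f,\phi)\le I^*_{\hat m}(\hat f,\hat\phi)+\frac C\gamma\big(I_m^\pi(\Delta_{m,\hat m}^2,0)+\delta\big).
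\]
\end{lemma}

\begin{proof}
Fix $x,y,u$ and write $\Delta=\Delta_{m,\hat m}(x,u)$. Choose an orthogonal $O$ with $|G(x,u)-\hat G(x,u)O|\le\Delta$. Under the constant action $u$, run $X$ from $x$ in model $m$ with noise $W$, and run $Y$ from $y$ in model $\hat m$ with noise $OW$. The coefficients of $X-Y$ are bounded by $\Delta+C|X(t)-x|+C|X(t)-Y(t)|$. It\^o's formula and Gronwall's lemma give
\[
\E|X(\delta)-Y(\delta)|^2\le(1+C_0\delta)|x-y|^2+C_0\delta(\Delta^2+\delta).
\]
Let $\hat v_k$ be the optimal cost-to-go for $(\hat m,\hat f,\hat\phi)$, which is Lipschitz. Set $\lambda_N=1$ and $\lambda_k=(1+C_0\delta)\lambda_{k+1}+\delta$, so that $\lambda_k\le C$. Define
\[
w_k(x)=\min_y\{\hat v_k(y)+\lambda_k|x-y|^2/\gamma\}.
\]
At $(k,x)$, select a minimizer $y$ and an action $u$ that is optimal for $\hat m$ at $(k,y)$, both measurably. Put $\pi_k(x)=u$. Then
\begin{align*}
\E w_{k+1}(X(\delta))&\le\E\hat v_{k+1}(Y(\delta))+\lambda_{k+1}\E|X(\delta)-Y(\delta)|^2/\gamma\\
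&\le\hat v_k(y)-\delta\hat f(y,u)+(\lambda_k-\delta)|x-y|^2/\gamma+C\delta(\Delta^2+\delta)/\gamma\\
&\le w_k(x)-\delta f(x,u)+C\delta(\Delta^2+\delta)/\gamma.
\end{align*}
Sum along the trajectory of $\pi$ in model $m$, and use $w_N\ge\phi$ and $w_0\le\hat v_0$.
\end{proof}

Let $S_m(e)=\sup_\pi I_m^\pi(e^2,0)$. This is the largest uncertainty that a policy can encounter in model $m$.

\begin{lemma}[Exploration and planning]\label{lem:plan}
Given a nonempty $\cC\subset\cM$ with width $e$, and $\gamma>0$, one can choose $\delta$-policies $\pi^e$ and $\hat\pi$ such that, whenever the true model $m$ lies in $\cC$,
\begin{align}
S_m(e)&\le C\big(I_m^{\pi^e}(e^2,0)+\delta\big),\label{eq:explore}\\
J(\hat\pi)-V_\delta&\le C\big(\gamma+(S_m(e)+\delta)/\gamma\big).\label{eq:plan}
\end{align}
The policy $\pi^e$ does not depend on $r$, $g$ or $\gamma$.
\end{lemma}

\begin{proof}
Pick any $\hat m\in\cC$, so that $\Delta_{m,\hat m}\le e$. Since $e$ is Lipschitz, $-2e(x,u)^2\le-e(y,u)^2+C|x-y|^2$. Apply Lemma~\ref{lem:transfer} with $\hat f=-e^2$, $f=-2e^2$, zero terminal costs and a constant in place of $\gamma$. The resulting policy $\pi^e$ satisfies
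\[
S_{\hat m}(e)\le C\big(I_m^{\pi^e}(e^2,0)+\delta\big)\le C(S_m(e)+\delta).
\]
Exchanging the models gives $S_m(e)\le C(S_{\hat m}(e)+\delta)$, and \eqref{eq:explore} follows.

Next apply Lemma~\ref{lem:transfer} with $(\hat f,\hat\phi)=(r,g)$ and $(f,\phi)=(r-K^2\gamma,\,g-K^2\gamma)$, once in each direction. The first application defines $\hat\pi$, and we obtain
\begin{align*}
I_m^{\hat\pi}(r,g)&\le I_{\hat m}^*(r,g)+C\gamma+C(S_m(e)+\delta)/\gamma,\\
I_{\hat m}^*(r,g)&\le I_m^*(r,g)+C\gamma+C(S_{\hat m}(e)+\delta)/\gamma.
\end{align*}
Every $\delta$-policy satisfies $|J(\pi)-I_m^\pi(r,g)|\le C\sqrt\delta\le C(\gamma+\delta/\gamma)$. This proves \eqref{eq:plan}.
\end{proof}

\section{Moment Calculations for Probes and Bursts}

In this appendix $X(0)=x$, the action is frozen at $u$, and $z=(x,u)$. Define
\begin{equation}\label{eq:reading}
Y=\frac1h\sum_{j=1}^q\omega_j\big(X(jh)-x\big),\qquad\omega_j=\frac{(-1)^{j-1}}j\binom qj.
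\end{equation}
These weights satisfy $\sum_j\omega_j(P(j)-P(0))=P'(0)$ for every polynomial $P$ of degree at most $q$.

\begin{lemma}[Probe]\label{lem:probe}
If $qh\le1$, then $|\E Y-b(z)|\le CE_1(h)$. Each coordinate of $Y-\E Y$ is sub-Gaussian with variance proxy $C\sigma^2/h$.
\end{lemma}

\begin{proof}
Let $\rho=h+\sigma\sqrt h\le2$ and $Z(\tau)=(X(h\tau)-x)/\rho$. As a differential operator in a variable $y$, the generator of $Z$ is
\[
\frac h\rho\,b(x+\rho y,u)\cdot\nabla+\frac h{2\rho^2}\,a(x+\rho y,u):\nabla^2.
\]
We have $h/\rho\le1$, $h\sigma^2/\rho^2\le1$ and $\|a\|_{C^s}\le C\sigma^2$. In particular, every moment of $Z(\tau)$ is bounded for $\tau\le q$.

Let $\mathcal A$ be the operator obtained by replacing the coefficients by their Taylor polynomials of degree $q-1$. The coefficients change by at most $C\rho^s|y|^s$. The operator $\mathcal A$ is a combination, with bounded weights, of terms $\rho^{|\beta|}y^\beta\partial^\nu$ with $|\nu|\in\{1,2\}$. When such a term acts on a monomial $\rho^ky^\alpha$, it raises $k-|\alpha|$ by at least one.

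Let $P_0$ be the Taylor polynomial of degree $q-1$ of $y\mapsto b(x+\rho y,u)$. Its monomials have $k=|\alpha|$. Hence $P_j=\mathcal A^jP_0$ has coefficients of size $O(\rho^j)$ for $j\le q$. Dynkin's formula gives
\[
\E P_j(Z(\tau))=P_j(0)+\int_0^\tau\E P_{j+1}(Z(\tau'))\dd\tau'+O(\rho^s).
\]
Iterating $q$ times and using $\rho^q\le C\rho^s$, we find
\[
\E\,b(X(h\tau),u)=\sum_{j<q}P_j(0)\frac{\tau^j}{j!}+O(\rho^s).
\]
After integration, $(\E X(h\tau)-x)/h$ is within $C\rho^s$ of a polynomial of degree $q$ that vanishes at zero and has derivative $b(z)$ there. This proves the bias bound.

Let $\bar x$ solve $\dot{\bar x}=b(\bar x,u)$ with $\bar x(0)=x$. By Gronwall's lemma,
\[
\sup_{t\le qh}|X(t)-\bar x(t)|\le C\sup_{t\le qh}\Big|\int_0^tG\dd W\Big|.
\]
The right side has sub-Gaussian tails at scale $\sigma\sqrt h$. So $Y$ differs from a deterministic vector by a variable with sub-Gaussian tails at scale $\sigma/\sqrt h$. Centering preserves this bound up to a constant.
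\end{proof}

\begin{lemma}[Burst]\label{lem:burst}
Let $\delta=T/B^4$, $\eps\ge B^{-1/2}$ and $k=\lceil\sigma^2L/\eps^2\rceil\le B$. Set
\[
\zeta_j=\frac{X(j\delta)-X((j-1)\delta)}{\sqrt\delta},\qquad\tilde a=\frac1k\sum_{j=1}^k\zeta_j\zeta_j^\top.
\]
Then $\cW(\tilde a,a(z))\le C\eps$ with probability at least $1-CB^{-2}$.
\end{lemma}

\begin{proof}
Write $\zeta_j=G(z)\xi_j+\zeta_j'$, where $\xi_j$ are the normalized Brownian increments. It\^o's isometry gives $\E|\zeta_j'|^2\le Ck\delta$. With $\Sigma=k^{-1}\sum_j\xi_j\xi_j^\top$,
\begin{equation}\label{eq:cov}
\cW(\tilde a,a(z))\le\Big(\frac1k\sum_j|\zeta_j'|^2\Big)^{1/2}+|G(z)|\,\|\Sigma^{1/2}-I\|_{\rm op}.
\end{equation}
By Markov's inequality, the first term exceeds $\eps$ with probability at most $Ck\delta/\eps^2\le CB^{-2}$. The Gaussian singular value bound \citep[Theorem~II.13]{ds2001} states that $\|\Sigma^{1/2}-I\|_{\rm op}\le(\sqrt n+t)/\sqrt k$ with probability at least $1-2e^{-t^2/2}$. Take $t=2\sqrt L$.
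\end{proof}

\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The Algorithm}

Let $\eps=L^{C'}\big(E_1(h)+E_2(h,B)+B^{-\min\{1/2,s/d\}}\big)$. For a sufficiently large constant $C'$,
\begin{equation}\label{eq:budget}
\eps^{-2}+\eps^{-d/s}\Big(1+\frac{\sigma^2}{h\eps^2}\Big)\le3BL^{-n/2-4}.
\end{equation}
Every policy has excess cost at most $C$, so we may assume $\eps\le1$. Put $\delta=T/B^4$ and $M=\lfloor B/(2q+2)\rfloor$. Choose $R=C\sqrt L$ so that, under any control, the state leaves $[-R,R]^n$ during an episode with probability at most $B^{-2}$.

The \emph{levels} are the numbers $\eta=2^j\eps\le1$ with $j\ge0$. There are at most $CL$ of them. At level $\eta$, partition $[-R,R]^n\times\cU$ into at most $D_\eta=CL^{n/2}\eta^{-d/s}$ cubes of side comparable to $\eta^{1/s}$, called \emph{cells}. Set
\[
k_\eta=\lceil\sigma^2L/(h\eta^2)\rceil.
\]
On each cell, let $\varphi(z)$ be the vector of monomials of degree at most $q-1$, in coordinates that map the cell to the unit cube. Each cell keeps a list of \emph{retained} probes $(z_j,Y_j)$, and the matrix $\Lambda=\eta^2I+\sum_j\varphi(z_j)\varphi(z_j)^\top$.

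Start with $\cC_1=\cM$. Let $e_i$ be the width of $\cC_i$. Let $e_i^b$ and $e_i^a$ be the widths defined by the drift term alone and by the diffusion term alone. Episode $i=1,\dots,M$ proceeds as follows, with constants $C_1,C_2$ fixed below.
\begin{enumerate}
\item Draw $t$ uniformly from $\{0,\delta,\dots,T-\delta\}$. Follow the policy $\pi^{e_i}$ of Lemma~\ref{lem:plan} up to and including its decision at time $t$, and then freeze the action. Put $z_i=(X(t),U(t))$.
\item Record $X(t+jh)$ for $0\le j\le q$, and form $Y_i$ as in \eqref{eq:reading}. At each level, the cell containing $z_i$ retains this probe if $\varphi(z_i)^\top\Lambda^{-1}\varphi(z_i)>1/k_\eta$.
\item If $e_i^a(z_i)>C_2\sqrt L\,\eps$, also record a burst starting at $t$, and form $\tilde a_i$ as in Lemma~\ref{lem:burst}.
\item Let $\cC_{i+1}$ consist of the models $(b',G')\in\cC_i$ that satisfy
\begin{equation}\label{eq:test}
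\Big|\Lambda^{-1/2}\sum_{j\ \text{retained}}\varphi(z_j)\big(Y_j-b'(z_j)\big)^\top\Big|^2<C_1k_\eta L\eta^2
\end{equation}
in every cell of every level, and that satisfy $\cW(a'(z_i),\tilde a_i)<C_1\eps$ if there was a burst.
\end{enumerate}
The output is the policy $\hat\pi$ of Lemma~\ref{lem:plan} for $\cC_{M+1}$ and $\gamma=\sqrt L\,\eps$. If the set of models becomes empty, or the budget would be exceeded, the learner stops and returns any policy. We analyze the run without the budget rule, and show that with high probability the rule is never used. After the set becomes empty, we put $e_i=0$.

For measurability, take suprema and selections over a countable subset of $\cM$ that is dense for locally uniform convergence. The tests are finitely many strict inequalities, so this does not change the widths.

\subsection{The True Model Passes the Tests}

In each cell, $\log\det\Lambda$ grows by at most $CL$ in total, because $\eta\ge B^{-1/2}$ and $M\le B$. Each retention multiplies the determinant by more than $1+1/k_\eta$. Hence
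\begin{equation}\label{eq:retained}
\text{each cell of level $\eta$ retains at most $Ck_\eta L$ probes.}
\end{equation}
We also use the following consequence of $\sum_j\varphi(z_j)\varphi(z_j)^\top\preceq\Lambda$. For any vectors $v_j$,
\begin{equation}\label{eq:proj}
\Big|\Lambda^{-1/2}\sum_j\varphi(z_j)v_j^\top\Big|^2\le\sum_j|v_j|^2.
\end{equation}

Split $Y_j-b(z_j)$ into its conditional mean, given the past and $z_j$, and a centered noise. By Lemma~\ref{lem:probe}, the mean is at most $C\eps\le C\eta$. By \eqref{eq:retained} and \eqref{eq:proj}, the means contribute at most $Ck_\eta L\eta^2$ to \eqref{eq:test}.

For the noise we use Theorem~1 of \citet{aps2011}. Suppose that $\varphi_j$ is predictable, $\xi_j$ is conditionally sub-Gaussian with variance proxy $v$, and $\Lambda=\Lambda_0+\sum_j\varphi_j\varphi_j^\top$. The theorem states that, with probability at least $1-\rho$, at all times
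\[
\Big|\Lambda^{-1/2}\sum_j\varphi_j\xi_j\Big|^2\le v\log\frac{\det\Lambda}{\rho^2\det\Lambda_0}.
\]
Retention is decided by $z_j$ and the past, so the theorem applies in each cell. By \eqref{eq:budget}, there are at most $CB$ cells over all levels. A union bound over cells and coordinates shows that, with probability at least $1-C/B$, the noise contributes at most $C\sigma^2L/h\le Ck_\eta\eta^2$ everywhere.

Together with Lemma~\ref{lem:burst}, this shows that for a sufficiently large $C_1$ the following event $\mathcal G$ has probability at least $1-C/B$: the true model lies in every $\cC_i$, and every $z_i$ lies in $[-R,R]^n\times\cU$.

\subsection{Counting the Uncertain Probes}

\begin{lemma}[Drift]\label{lem:countb}
If $z_i$ lies in a cell of level $\eta$ and is not retained there, then $e_i^b(z_i)\le C\sqrt L\,\eta$.
\end{lemma}

\begin{proof}
Take two drifts $b',b''$ from $\cC_i$. Taylor's theorem gives $b'-b''=\Theta^\top\varphi+O(\eta)$ on the cell, with $|\Theta|\le C$. Therefore
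\[
\Lambda\Theta=\eta^2\Theta+\sum_j\varphi(z_j)\big(b'(z_j)-b''(z_j)+O(\eta)\big)^\top.
\]
Multiply by $\Lambda^{-1/2}$. Apply \eqref{eq:test} to both drifts, and \eqref{eq:retained} and \eqref{eq:proj} to the remainders. This gives $|\Lambda^{1/2}\Theta|^2\le Ck_\eta L\eta^2$. Since $z_i$ is not retained, $|\Theta^\top\varphi(z_i)|^2\le|\Lambda^{1/2}\Theta|^2/k_\eta\le CL\eta^2$.
\end{proof}

\begin{lemma}[Diffusion]\label{lem:counta}
For a sufficiently large $C_2$, the following holds on $\mathcal G$. Each cell of level $\eta$ contains at most $CL$ probes with $e_i^a(z_i)>C_2\sqrt L\,\eta$.
\end{lemma}

\begin{proof}
The distance $\cW$ is not a norm, so we first compare it with one. Let $P$ be the Taylor polynomial of degree $q-1$ of the true $G$ on the cell, so that $|G-P|\le C\eta$ there. Consider the finite-dimensional space of symmetric matrix polynomials $F$ of degree at most $2q-2$. Let $|F|$ be the Euclidean norm of the coefficients in the rescaled coordinates. For $z$ in the cell, define
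\[
\|F\|_z^2=\min\big\{|A|^2+|E|^2:\ F(z)=P(z)A^\top+AP(z)^\top+\eta E\big\}.
\]
This is a quotient of a Euclidean norm, and so a nonnegative quadratic form in $F$. Taking $A=0$ shows that $\|F\|_z\le C|F|/\eta$.

For another model $G'$ with Taylor polynomial $P'$, put $F=P'P'^\top-PP^\top$. Then $|F|\le C$. We claim that
\begin{align}
\cW(a(z),a'(z))\le2C_1\eta\quad&\Longrightarrow\quad\|F\|_z\le C\eta,\label{eq:w1}\\
\cW(a(z),a'(z))&\le C(\|F\|_z+\eta).\label{eq:w2}
\end{align}
In the next two calculations, all matrices are evaluated at $z$. Under the hypothesis of \eqref{eq:w1}, we have $P'O=P+A$ for some orthogonal $O$ and some $|A|\le C\eta$. Then $F=PA^\top+AP^\top+AA^\top$, and we take $E=AA^\top/\eta$. For \eqref{eq:w2}, a minimizing pair $(A,E)$ gives
\[
P'P'^\top=(P+A)(P+A)^\top+\eta E-AA^\top.
\]
Hence $\cW(PP^\top,P'P'^\top)\le|A|+C(\eta|E|+|A|^2)^{1/2}$, which implies the claim.

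Let $z^{(1)},z^{(2)},\dots$ be the probes counted in the lemma, in order. Each caused a burst, since $\eta\ge\eps$. Define the quadratic forms
\[
Q_j(F)=\eta^2|F|^2+\sum_{l\le j}\|F\|_{z^{(l)}}^2.
\]
Since $j\le B$ and $\eta\ge B^{-1/2}$, we have $\log_2(\det Q_j/\det Q_0)\le C_3L$. The constant $C_3$ does not depend on $C_2$.

When $z^{(j+1)}$ is probed, some surviving model satisfies $\cW(a,a')>C_2\sqrt L\,\eta/2$ at that point. Both this model and the true one passed the earlier burst tests. By \eqref{eq:w1}, its polynomial satisfies $Q_j(F)\le C(j+1)\eta^2$. By \eqref{eq:w2}, $\|F\|_{z^{(j+1)}}^2\ge cC_2^2L\eta^2$ once $C_2$ is large.

Choose $C_2$ so that the second bound exceeds the first for all $j\le C_3L$. For such $j$, the form $Q_{j+1}-Q_j$ has an eigenvalue at least one relative to $Q_j$, so $\det Q_{j+1}\ge2\det Q_j$. More than $C_3L$ probes would therefore contradict the definition of $C_3$.
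\end{proof}

\subsection{Budget and Excess Cost}

The probes use at most $B/2$ records. On $\mathcal G$, Lemma~\ref{lem:counta} at level $\eps$ and \eqref{eq:budget} bound the number of burst records by
\[
CLD_\eps\lceil\sigma^2L/\eps^2\rceil\le CB/L^2\le B/2.
\]
So the budget rule is not used on $\mathcal G$.

By \eqref{eq:retained} and Lemmas~\ref{lem:countb} and~\ref{lem:counta}, at most $CD_\eta k_\eta L$ episodes have $e_i(z_i)>C\sqrt L\,\eta$. Group the episodes by the dyadic size of $e_i(z_i)$. On $\mathcal G$, this gives
\begin{align*}
\sum_{i=1}^Me_i(z_i)^2&\le CML\eps^2+C\sum_\eta L^2\eta^2D_\eta k_\eta\\
&\le CML\eps^2+CL^{n/2+4}\Big(1+\eps^{2-d/s}+\eps^{-d/s}\frac{\sigma^2}h\Big)\ \le\ CML\eps^2,
\end{align*}
where the last step uses \eqref{eq:budget}. The widths are bounded, and $\mathcal G$ fails with probability at most $C/B\le C\eps^2$. So the same bound holds in expectation.

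Given the past, the expectation of $e_i(z_i)^2$ is $I_m^{\pi^{e_i}}(e_i^2,0)/T$. The widths decrease in $i$. Hence \eqref{eq:explore} gives
\[
\E\big[S_m(e_{M+1})\mathbf 1_{\mathcal G}\big]\le\frac1M\sum_i\E\big[S_m(e_i)\mathbf 1\{m\in\cC_i\}\big]\le\frac CM\sum_i\E\,e_i(z_i)^2+C\delta\le CL\eps^2.
\]
Finally, \eqref{eq:plan} and \eqref{eq:jpr} yield $\E[J(\hat\pi)]-V\le C\sqrt L\,\eps+C/B$. This proves the theorem.\qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $T'=T+1$.

\subsection{The Information in One Episode}

Let $Q$ be Wiener measure for a path $Y$ on $[0,T']$. Under a second law $P$, let $\dd Y=\beta\dd t+\dd W$, where $\beta$ is nonanticipating and $|\beta|\le1$. Apply a recording rule that produces $\nu$ records, with $1\le\nu\le B$. Its output is $O=(\lambda,Y_S)$. The \emph{label} $\lambda$ lists the times and messages, $S$ is the set of these times, and $Y_S$ is the restriction of the path to $S$.

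\begin{lemma}[Information per record]\label{lem:info}
Let $f^i$ be finitely many predictable $\R^n$-valued processes, of which at most one is nonzero at any time. Suppose that $|f^i|\le1$ and $\int_0^{T'}|f^i|^2\dd t\le H$ for every $i$, where $H\ge B^{-2}$. Then
\[
\sum_i\E_P\Big[\Big(\E_P\Big[\int_0^{T'}f^i\cdot\mathrm dW\ \Big|\ O\Big]\Big)^2\Big]\le CHL^3\,\E_P[\nu].
\]
\end{lemma}

The right side does not depend on the number of processes.

\begin{proof}
\textbf{(1) The conditional law is close to a bridge.} For a fixed set $S$, let $Q_S$ be the law of $Y_S$ under $Q$, and let $Q^{S,y}$ be the law $Q$ conditioned on $Y_S=y$. Put $D=\mathrm dP/\mathrm dQ$ and
\[
Z(\lambda,y)=\E_{Q^{S,y}}\big[D\,\mathbf 1\{\text{the label is }\lambda\}\big].
\]
Under $P$, the output has law $Z(\lambda,y)Q_S(\mathrm dy)$. The conditional law $P_O$ of the path given $O=(\lambda,y)$ has density $D\,\mathbf 1\{\text{the label is }\lambda\}/Z(\lambda,y)$ with respect to $Q^{S,y}$. Thus $k(O)=\KL(P_O\,\|\,Q^{S,y})$ satisfies
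\[
\E_Pk(O)=\E_P\log D-\E_P\log Z(O).
\]
The first term is at most $T'/2$. There are at most $(2B^{2\kappa})^\nu$ labels of length $\nu$, so the weights $w(\lambda)=(4B^{2\kappa})^{-\nu}$ sum to at most one. It follows that $\E_P[w/Z]\le1$. By Jensen's inequality, $-\E_P\log Z\le-\E_P\log w$. Therefore
\begin{equation}\label{eq:entropy}
\E_Pk(O)\le CL\,\E_P[\nu].
\end{equation}

\textbf{(2) Decomposition of the integral.} For a unit vector $v=(v_i)$, put $f^v=\sum_iv_if^i$. The supports are disjoint, so $|f^v|\le1$ and $\int|f^v|^2\dd t\le H$. Moreover,
\begin{equation}\label{eq:dual}
\sum_i\Big(\E_{P_O}\int f^i\cdot\mathrm dW\Big)^2=\sup_{|v|=1}\Big(\E_{P_O}\int f^v\cdot\mathrm dW\Big)^2.
\end{equation}
Fix $S$ and enlarge the filtration by $Y_S$ at time zero. Under $Q$, the bridge decomposition reads
\[
\dd Y=\mu^S\dd t+\dd\widetilde W,\qquad\mu^S(t)=\frac{Y(t^+)-Y(t)}{t^+-t}.
\]
Here $t^+$ is the first time in $S$ after $t$, and $\mu^S=0$ after the last such time. The process $\widetilde W$ is a Wiener process in the enlarged filtration. Integrals of bounded predictable processes against $Y$ agree in the two filtrations, so
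\[
\int f^v\cdot\mathrm dW=\int f^v\cdot\mathrm d\widetilde W+\int f^v\cdot(\mu^S-\beta)\dd t.
\]
There are finitely many sets $S$ and indices $i$. So for almost every output, this identity holds for all $v$ under $Q^{S,y}$, and hence under $P_O$.

\textbf{(3) The martingale term.} Under $Q^{S,y}$, the first integral is a martingale with quadratic variation at most $H$. Its moment generating function at $t$ is thus at most $e^{t^2H/2}$. The Donsker--Varadhan inequality, optimized over $t$, gives
\[
\Big(\E_{P_O}\int f^v\cdot\mathrm d\widetilde W\Big)^2\le2Hk(O).
\]

\textbf{(4) The drift term.} Let
\[
\Omega=\sup_{0\le t<t'\le T'}\frac{|Y(t')-Y(t)|}{\sqrt{(t'-t)\log(eT'/(t'-t))}}.
\]
By L\'evy's modulus of continuity and Fernique's theorem, $\Omega$ has sub-Gaussian tails under $Q$. Since $|\beta|\le1$, the same holds under $P$. Let $A$ be the set of times with $t^+-t\le B^{-3}$. Integrating over the at most $\nu$ gaps gives
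\[
\int_{A^c}|\mu^S|^2\dd t\le C\Omega^2\nu L^2,\qquad\int_A|\mu^S|\dd t\le C\Omega\nu\sqrt{LB^{-3}}.
\]
Use Cauchy--Schwarz on $A^c$ and for $\beta$, and use $|f^v|\le1$ on $A$. Since $\nu B^{-3}\le H$, we get, uniformly in $v$,
\[
\Big(\int f^v\cdot(\mu^S-\beta)\dd t\Big)^2\le CH(1+\Omega^2\nu L^2).
\]
Split according to whether $\Omega^2\le CL$. Since $1\le\nu\le B$, this gives $\E_P[\Omega^2\nu]\le CL\,\E_P[\nu]$.

Insert the bounds of steps (3) and (4) in \eqref{eq:dual}, take expectations, and apply \eqref{eq:entropy}.
\end{proof}

\subsection{A Family of Systems}

Let $1/\ell\ge8$ be an integer with $\ell^s\le\sigma$. Partition $[0,1]^n$ into $\ell^{-n}$ cubes of side $\ell$, indexed by $k$. Partition $\cU$ into $\ell^{-p}$ such cubes, indexed by $j\ge1$. Let $\chi_k(x)$ and $\psi_j(u)$ be rescaled copies of fixed smooth bumps, supported inside these cubes, with values in $[0,1]$ and maximum one. Put $\psi_0=0$. For $\theta=(\theta_k)$ with $\theta_k\in\{0,1,\dots,\ell^{-p}\}$, define
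\[
b_\theta(x,u)=\Big(1+c_0\ell^s\sum_k\chi_k(x)\psi_{\theta_k}(u)\Big)\mathbf e_1,
\]
where $\mathbf e_1$ is the first basis vector. For a small constant $c_0\le1$, all models $(b_\theta,\sigma I)$ lie in $\cM$. Let $\alpha=c_0\ell^s/\sigma\le c_0$.

Write $X(t)=X(0)+t\mathbf e_1+\sigma Y(t)$. In the reference system $\theta=0$, the process $Y$ has law $Q$ under every controller. In the other systems, $Y$ has a drift of size at most $\alpha$. Girsanov's theorem shows that every controller is well posed.

Up to an additive constant, the cost in system $\theta$ is
\[
-c_0\ell^s\,\E\int_0^T\sum_k\chi_k(X)\psi_{\theta_k}(U)\dd t.
\]
By Pinsker's inequality, evaluating this expectation in the reference system changes it by at most $c_0T^{3/2}/2$. In the reference system, define
\[
w_k=\E\int_0^T\chi_k(X)\dd t,\qquad F_{kj}(\pi)=\E\int_0^T\chi_k(X)\psi_j(U)\dd t.
\]
Then $F_{kj}\ge0$ and $\sum_jF_{kj}\le w_k$. The density of $X(t)$ is at most one, so $w_k\le T\ell^n$. For $t\le c$, it is at least $1/2$ on $[1/4,3/4]^n$. So $\sum_kw_k\ge c_1$, where $c_1>0$ does not depend on $c_0$.

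Compare $\pi$ with the controller that maximizes $\psi_{\theta_k}$ in each cube $k$. This gives
\begin{equation}\label{eq:gap}
J_\theta(\pi)-V_\theta\ge c_0\ell^s\Big(\sum_{k:\,\theta_k\ne0}\big(w_k-F_{k\theta_k}(\pi)\big)-c_0T^{3/2}\Big).
\end{equation}

Draw the $\theta_k$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on the nonzero values. Let $\theta^{kj}$ denote $\theta$ with its $k$th entry replaced by $j$. Let $\mathbb P_\theta$ be the law of the training data. We include in the data the learner's randomness and all initial states, which can only help the learner. Since $0\le F_{kj}\le w_k$,
\[
\E_{\theta^{kj}}F_{kj}(\hat\pi)\le\E_{\theta^{k0}}F_{kj}(\hat\pi)+w_k\,\TV(\mathbb P_{\theta^{k0}},\mathbb P_{\theta^{kj}}).
\]
The average of the first term over $j\ge1$ is at most $\ell^pw_k\le w_k/2$. Let $\overline{\TV}$ be the average of the total variation distance over $k$, over $j\ge1$ and over the prior. Averaging \eqref{eq:gap} bounds the Bayes excess cost from below by
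\[
c_0\ell^s\Big(\frac{c_1}4-\frac T2\,\overline{\TV}-c_0T^{3/2}\Big).
\]
Fix $c_0$ with $c_0T^{3/2}\le c_1/8$. We have shown that
\begin{equation}\label{eq:reduction}
\overline{\TV}\le\frac{c_1}{8T}\quad\Longrightarrow\quad\max_\theta\big(\E_\theta[J_\theta(\hat\pi)]-V_\theta\big)\ge c\,\ell^s.
\end{equation}

For a given $\theta$, call $i=(k,j)$ an \emph{alternative} if $\theta_k=0$ and $j\ge1$. Passing from $\theta$ to $\theta^i$ adds the drift
\[
\gamma^i(t)=\alpha\chi_k(X(t))\psi_j(U(t))\,\mathbf e_1
\]
to $Y$. At most one of these processes is nonzero at any time. Since $\theta_k=0$ with probability $1/2$,
\begin{equation}\label{eq:avg}
\overline{\TV}=2\ell^d\,\E_{\rm prior}\sum_{\text{alternatives }i}\TV(\mathbb P_\theta,\mathbb P_{\theta^i}),
\end{equation}
and the weights on the right have total mass one.

\subsection{Proof of Part (b)}

By Girsanov's theorem and the chain rule, $M$ fully observed episodes give $\sum_i\KL(\mathbb P_\theta\|\mathbb P_{\theta^i})\le M\alpha^2T'/2$. Pinsker's and Jensen's inequalities in \eqref{eq:avg} give $\overline{\TV}^2\le CM\ell^{2s+d}/\sigma^2$. Choose $\ell^s$ comparable to a sufficiently small multiple of $\min\{\sigma,(\sigma^2/M)^{s/(2s+d)}\}$, and apply \eqref{eq:reduction}.\qed

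\subsection{Proof of Part (a)}

Take $\ell=1/\lceil L/\ell^*\rceil$. The assumption $\sigma\ge B^{-s/(d+1)}$ and \eqref{eq:hstar} imply
\[
\ell^s\le\sigma,\qquad B^{-1}\le\ell\le B^{-1/(2s+d+2)}.
\]

\paragraph{(1) Occupation times.}
In the reference system, from any starting point, the expected time spent in one cube before $T'$ is at most $Ch_\ell L$. To see this, note that the first coordinate is a Brownian motion with unit drift, whose Green function is at most one. This gives the bound $\ell$. The first two coordinates together give the bound
\[
\int_0^{T'}\min\{1,\ell^2/(\sigma^2t)\}\dd t\le CL\ell^2/\sigma^2.
\]
This is where $n\ge2$ is used.

Khasminskii's lemma states that if an occupation time $t_k$ has mean at most $\bar t$ from every starting point, then $\E\exp(t_k/(2\bar t))\le2$. Let $H=Ch_\ell L^2$ with a large constant, and let $\tau$ be the first time that the occupation time of some cube reaches $H$. A union bound over the at most $B^n$ cubes gives $Q(\tau\le T')\le B^{-4}$. Note that $B^{-2}\le H\le B^{-c}$.

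\paragraph{(2) Stopped alternatives.}
Fix $\theta$ and an episode. Condition on the earlier data, the learner's randomness and $X(0)$. Let $P$ be the resulting law of $Y$. Its density with respect to $Q$ has second moment at most $e^{T'}$, so $P(\tau\le T')\le CB^{-2}$.

The likelihood ratio of alternative $i$ with respect to $P$ is
\[
R^i(t)=\exp\Big(\int_0^t\gamma^i\cdot\mathrm dW-\frac12\int_0^t|\gamma^i|^2\dd t'\Big).
\]
Let $\tau_i$ be the minimum of $\tau$ and the exit time of $R^i$ from $(1/2,2)$. Up to $\tau$, the stochastic integral has quadratic variation at most $H\le B^{-c}$. The exponential martingale inequality therefore gives
\[
P(\tau_i\le T')\le CB^{-2}+2e^{-c/H}\le CB^{-2}.
\]

Put $\bar R^i=R^i(\tau_i\wedge T')\in[1/2,2]$. The probability law $\bar R^iP$ agrees with the alternative up to $\tau_i$, so the two are within $CB^{-2}$ in total variation. Let $\bar{\mathbb P}_i$ be the law of the training data when every episode follows this stopped law. There are at most $B$ episodes, so
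\begin{equation}\label{eq:stopped}
\TV(\bar{\mathbb P}_i,\mathbb P_{\theta^i})\le C/B.
\end{equation}

\paragraph{(3) Summing the information.}
We have $\bar R^i-1=2\alpha\int_0^{T'}f^i\cdot\mathrm dW$, where
\[
f^i(t)=R^i(t)\gamma^i(t)\mathbf 1\{t\le\tau_i\}/(2\alpha).
\]
These processes satisfy the hypotheses of Lemma~\ref{lem:info}. The likelihood ratio of the episode's output is $\E_P[\bar R^i\mid O]\ge1/2$. For $x\ge1/2$ we have $x-1-\log x\le(x-1)^2$. So the divergences of the output law under $P$ from the output laws under the stopped alternatives sum to at most
\[
\sum_i\E_P\big[(\E_P[\bar R^i\mid O]-1)^2\big]\le C\alpha^2HL^3\,\E_P[\nu].
\]
Apply the chain rule over episodes. All expectations are taken under the same law $\mathbb P_\theta$, and there are at most $B$ records in total. Thus
\[
\sum_i\KL(\mathbb P_\theta\,\|\,\bar{\mathbb P}_i)\le C\alpha^2h_\ell L^5B.
\]
Pinsker's and Jensen's inequalities, with \eqref{eq:avg} and \eqref{eq:stopped}, give
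\[
\overline{\TV}\le C\Big(\frac{\ell^{2s+d}h_\ell BL^5}{\sigma^2}\Big)^{1/2}+\frac CB.
\]
Finally, $\ell\le\ell^*/L$, $h_\ell\le h^*/L$ and $(\ell^*)^{2s+d}h^*B=\sigma^2$. Since $2s+d\ge5$, we obtain $\overline{\TV}\le CL^{-1/2}$. For large $B$, \eqref{eq:reduction} applies and gives an excess cost of at least $c\ell^s\ge c(\ell^*/(2L))^s$.\qed

\section{Complements on Sampling Schedules}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:clock}}

Take $\delta=h$, $M=\lfloor B/(N+1)\rfloor$ and $\eps=\sqrt h+M^{-1/(d+2)}$. We may assume $\eps\le1$. Use the cells of Appendix~\ref{app:upper} at the single level $\eps$. In episode $i$, follow $\pi^{e_i}$ throughout and record every tick.

Consider the first $k$ transitions that start in a cell with centre $z$, with increments $\Delta X_j$. Define
\[
\tilde b=\frac1{kh}\sum_j\Delta X_j,\qquad\tilde a=\frac1{kh}\sum_j\Delta X_j\Delta X_j^\top.
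\]
Each increment has conditional mean $hb(z)+O(h\eps)$, and sub-Gaussian noise with variance proxy $Ch$. Also $\Delta X_j/\sqrt h=G(z)\xi_j+\zeta_j'$. The $\xi_j$ are independent standard Gaussian vectors, because the transitions are selected predictably.

With probability at least $1-C/B$, the state moves by at most $C\sqrt{hL}$ within every step. The exponential martingale inequality then gives $|\zeta_j'|\le CL\eps$ for all transitions, with the same probability bound. Apply Azuma's inequality to $\tilde b$, and \eqref{eq:cov} to $\tilde a$. A union bound over the cells and over $k\le B$ shows that, with probability at least $1-C/B$,
\[
|\tilde b-b(z)|+\cW(\tilde a,a(z))<C\big(L\eps+\sqrt{L/(kh)}\big)
\]
in all cases, and that the state never leaves $[-R,R]^n$.

Let $\cC_i$ be the set of models that satisfy these inequalities for the data collected before episode $i$. Let $t_i$ be $h$ times the number of those transitions that start in a given cell. On that cell,
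\[
e_i^2\le CL^2\eps^2+CL/(1+t_i).
\]
Since $t_{i+1}-t_i\le T$, we have $\sum_i(t_{i+1}-t_i)/(1+t_i)\le CL$. On the event above, summing over all ticks of all episodes gives
\[
\sum_i\sum_{k<N}h\,e_i(X(kh),U(kh))^2\le CL^2\big(M\eps^2+L^{n/2}\eps^{-d}\big)\le CL^{2+n/2}M\eps^2.
\]
The failure probability is at most $C/B\le C\eps^2$. As in Appendix~\ref{app:upper}, \eqref{eq:explore} bounds the expectation of $S_m(e_{M+1})$ by $CL^{2+n/2}\eps^2$. Apply \eqref{eq:plan} with $\gamma=\eps$, and use $M\ge chB$.\qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Let $s'$ range over $\{1+j/L\}\cap[1,\bar s]$, and let $\sigma'$ range over the powers of two in $[1/B,1]$. There are $A\le CL^2$ pairs. For each pair, run the algorithm of Theorem~\ref{thm:upper} with budget $\lfloor B/(2A)\rfloor$, with the corresponding step-size \eqref{eq:hstar}, and with $K$ enlarged by a constant factor. Each run respects its budget even if its model class is wrong.

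One pair has $s-1/L\le s'\le s$ and $\sigma\le\sigma'\le2\sigma$. Its class contains the true model. The constants in the proof of Theorem~\ref{thm:upper} depend on the smoothness only through $q$ and an upper bound on $s$, so they are uniform on $[1,\bar s]$. Rounding $s$ and $\sigma$ changes the error bound by a constant factor, and dividing the budget changes it by a power of $L$. The output of this run therefore has expected excess cost at most $CL^C(\ell^*)^s$.

Evaluate each of the $A$ outputs on $\lfloor B/(4A)\rfloor$ fresh episodes. In each episode, draw a uniformly random decision time $t$ of the policy, and record $X(t)$ and $X(T)$. The statistic $Tr(X(t),U(t))+g(X(T))$ has bounded variance, and its bias is at most $C\sqrt\delta\le C/B$. Return the policy with the smallest average. The expected largest estimation error is at most $CA/\sqrt B\le CL^2(\ell^*)^s$, which completes the proof.\qed

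\end{document}
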